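# Age of Information Minimization with Cost of Actuation Error Constraints in Fully Observed Markov Networks: $\Theta(\log(1/\varepsilon))$ Bits of Memory per Source

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a goal-oriented network in which a scheduler serves $N$ sources under long-term average constraints on the cost of actuation error (CAE) and on resources. The network may be any finite controlled Markov model whose state the scheduler observes. We ask how much the scheduler must remember, beyond this state, to keep the average age of information (AoI) near its minimum. We prove that every policy with finite average ages can be replaced by a stationary randomized policy with $O(\log(1/\varepsilon))$ bits of memory per source. The replacement violates no constraint and increases the average AoI of each source by a factor of at most $1+\varepsilon$. The memory does not depend on the state space, the time scales, or the number of constraints. Its order is optimal in the worst case, and a guarantee of any constant factor requires memory linear in $N$. No such bound holds if only the destination's information is available. The upper bound is an existence result and does not limit the size of the policy's fixed look-up tables.

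**Index Terms**—Age of information, cost of actuation error, stationary randomized policy, finite memory, multiplicative performance bound.

## I. Introduction

A remote actuator needs information that is both recent and correct. The age of information (AoI) measures the first property [2]. The cost of actuation error (CAE) measures the second, by pricing each mismatch between the true state and the estimate on which the actuator relies [3]. Pomaje, Jayanth S., Bhat and Pappas [1] combine the two by minimizing the average AoI of a two-state source under CAE and cost constraints. They propose a stationary randomized policy (SRP) and state that it is within a factor of two of optimal. They leave multi-state sources, contention among sources, and tighter bounds for future work. Behind these directions lies one question: how simple can a scheduler be if it must respect semantic constraints and still keep information fresh?

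For independent channel errors and throughput constraints, Kadota, Sinha and Modiano [4] proved that an SRP is within a factor of two of optimal. For Markov sources, the reconstruction error and CAE of several families of SRPs are known in closed form [5]–[7], and CAE alone can be minimized through a constrained Markov decision process (MDP) [8]. When age enters the objective, the usual approach adds it to the state of the MDP [9]–[11]. The scheduler then needs age counters whose range depends on the instance.

The theory of constrained MDPs shows that long-term state–action frequencies can be reproduced with essentially no memory [12]–[14]. These frequencies determine the CAE and the costs. They do not determine the AoI, which depends on the spacing of deliveries. A controller that sweeps a path back and forth has the same frequencies as a random walk, although it reaches the ends much sooner. This effect is familiar from lifted Markov chains [15]. Morris's probabilistic counter [16] stores a count up to $T$ in about $\log\log T$ bits, but this still depends on the time scales of the model.

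### A. Contributions

We determine, up to a constant factor, the worst-case memory needed for near-optimal AoI in finite, fully observed Markov networks.

- We show that $2\log_2(1/\varepsilon)+2\log_2\log_2(2/\varepsilon)+O(1)$ bits per source suffice to imitate any policy with finite average ages (Theorem 5). Every long-term CAE and cost constraint remains satisfied, and all $N$ average ages are preserved simultaneously within a factor $1+\varepsilon$. The model allows contention, correlated sources, Markov channels, finite batteries, and actuation that affects the sources.
- We show that $\frac12\log_2(1/\varepsilon)-O(1)$ bits per source are necessary, even with a single cost constraint. When many constraints are allowed, $b$ bits in total can lose a factor of order $\sqrt{N/b}$, and memoryless policies have no finite guarantee (Theorem 6).
- We show that observation of the state cannot be dropped (Lemma 1). The same example shows that the factor-two statement of [1] fails for temporally correlated sources.

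We use Morris's randomized counting and the classical matching of frequencies. The new ingredients are counter ranges that are chosen by a fixed-point argument to fit the policy they induce, and a joint encoding whose length is linear in $N$.

Section II describes the model. Section III constructs the policy and proves its performance bound. Section IV gives the lower bounds, and Section V concludes.

## II. The System Model

### A. Network Model

Time is slotted. In slot $n\ge1$, the scheduler observes a state $Z(n)$ in a finite set $\mathcal Z$ and selects an action $a(n)$ from a finite set $\mathcal A$. The available actions may depend on the state. The next state and the set $D(n)\subseteq\{1,\dots,N\}$ of sources delivered in the slot are drawn from a kernel $p(z',D\mid z,a)$. The law $p_1$ of $Z(1)$ is given. No irreducibility is assumed. A policy may be randomized and may use the entire past.

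For example, let $X_i(n)$ be the state of source $i$, and let $\hat X_i(n)$ be its last delivered value. Then $Z(n)$ may list the pairs $(X_i(n),\hat X_i(n-1))$ together with channel and battery states. An action may select one source and decide whether to send a raw or a processed sample. With one binary source, this is the system of [1], except that the scheduler sees the source before acting, as in [5], [6].

### B. Cost of Actuation Error and Transmission Costs

For a function $g$ on $\mathcal Z\times\mathcal A$ and a policy $\mathsf P$, define
$$\bar g(\mathsf P)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E[g(Z(t),a(t))].$$
Transmission and processing costs have this form. So does the CAE of any source, with $g(z,a)$ the expected actuation penalty in the slot given $(z,a)$.

### C. Age of Information

Let $T_i(1)=1$. Set $T_i(n+1)=1$ if $i\in D(n)$, and $T_i(n+1)=T_i(n)+1$ otherwise. The AoI of source $i$ is
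$$A_i(n)=T_i(n)+w_i(Z(n))-1,$$
where $w_i\ge1$ is a given function. The usual AoI has $w_i\equiv1$. Letting $w_i$ depend on the estimate gives the state-dependent reset values of [1], provided they are at least one. We write $\bar A_i(\mathsf P)$ for the upper limit of the time averages of $\mathbb E[A_i(n)]$.

### D. Stationary Randomized Policies with Memory

An *$M$-state SRP* has a register $m(n)\in\{1,\dots,M\}$, that is, $\log_2M$ bits of memory. The value $m(1)$ is drawn given $Z(1)$. Thereafter, two fixed kernels are used:
$$a(n)\sim\pi(\cdot\mid Z(n),m(n)),$$
$$m(n+1)\sim\Gamma(\cdot\mid Z(n),m(n),a(n),D(n),Z(n+1)).$$
The SRPs of [1] have $M=1$ and ignore the state.

The pair $(Z(n),m(n))$ is a finite Markov chain, so its time-averaged law converges to an invariant law $\mu$. Let $F_i$ be the first slot in which source $i$ is delivered. For $t<n$, the event $T_i(n)>t$ means that $i$ was not delivered in slots $n-t,\dots,n-1$. Averaging over $n$ gives
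$$\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E[T_i(t)]\ \ge\ \sum_{t\ge0}\mathbb P_\mu(F_i>t)=\mathbb E_\mu[F_i].\tag{1}$$
If the chain starts from $\mu$, then $\mathbb E[T_i(n)]$ increases to $\mathbb E_\mu[F_i]$.

## III. Optimization Analysis

We first state the problem and explain why the state must be observed. We then construct the register and derive the performance bound.

### A. Optimization Problem

Given weights $\lambda_i>0$, cost functions $g_1,\dots,g_J$, and bounds $b_1,\dots,b_J$, the problem is
$$\mathrm{OPT}^\star=\inf_{\mathsf P}\ \sum_{i=1}^N\lambda_i\bar A_i(\mathsf P)\quad\text{subject to}\quad\bar g_j(\mathsf P)\le b_j,\quad 1\le j\le J.\tag{2}$$
Let $\mathrm{OPT}^\star_M$ be the infimum over $M$-state SRPs, with value $\infty$ if none is feasible.

### B. The Need to Observe the State

Consider the model of [1] with a binary source that flips with probability $1/4$, an error-free channel, unit cost for either kind of transmission, and no idling cost. Each mismatch has unit CAE and each match has zero CAE. Fix $K\ge2$ and put $e_t=(1-2^{-t})/2$. Bound the average cost by $1/K$ and the average CAE by $d_0=\frac1K\sum_{t=0}^{K-1}e_t$.

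**Lemma 1.** *In this instance, transmitting once every $K$ slots is feasible. Every feasible $M$-state SRP that uses the state only through the destination's estimate has $M\ge K$.*

*Proof.* If the policy does not see the source between deliveries, the error probability $t$ slots after the last delivery is $e_t$. This proves the first claim.

For an SRP of the stated kind, let $f_t$ be the long-term frequency of slots that end $t$ slots after the last delivery. The cost bound gives $f_t\le f_0\le1/K$. The CAE is $\sum_tf_te_t+\frac12(1-\sum_tf_t)$. Since $e_t$ increases strictly to $1/2$, feasibility forces $f_t=1/K$ for all $t<K$.

Thus, in the stationary regime, all delivery intervals have length exactly $K$. The estimate and the register determine the law of the time to the next delivery, and the estimate is constant within an interval. The register must therefore take $K$ distinct values. ∎

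**Remark 1.** For $K=2$, the general problem of [1] is feasible but none of its SRPs is, so [1, Theorem 4] does not hold as stated. Its proof uses [1, Lemma 1], which treats $X(n)$ and $\hat X(n-1)$ as independent. This holds for an i.i.d. source, but not for a general Markov source. The CAE of state-independent SRPs for binary Markov sources is given in [7].

### C. Construction of the Register

Fix a policy $\mathsf P$ with finite average ages. Choose a sequence of horizons along which the time-averaged law of $(Z(n),a(n))$ converges to some $\rho$, and each time average of $\mathbb E[T_i(n)]$ converges to some $\tau_i\in[1,\infty)$. Writing $\rho(g)$ for the mean of $g$ under $\rho$, we have
$$\rho(g)\le\bar g(\mathsf P)\ \text{ for all }g,\qquad\tau_i+\rho(w_i-1)\le\bar A_i(\mathsf P).\tag{3}$$
Number the sources so that $\tau_1\ge\dots\ge\tau_N$.

Let $0<\varepsilon\le1$, $\beta=(\varepsilon/16)^2$ and $L=\lceil1/\beta\rceil$. Let $\eta\in(0,1)$ be an auxiliary parameter that will tend to zero. Define
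$$\mathcal G=\{0\}\cup\{2^{k/L}:k=0,1,\dots\},\qquad B=\frac{2\cdot4^N\sqrt{\tau_1}}{\beta^2\eta},$$
and let $\mathcal S=\mathcal Z\times(\mathcal G\cap[0,B])^N$. In an extended state $s=(z,y)\in\mathcal S$, the counter $y_i$ serves as an estimate of $T_i-1$. A *scale table* $h$ assigns a number $h_i(s)\in[1,1/\eta]$ to each source and each $s\in\mathcal S$.

#### 1) Counter Update

Given a scale table, the counters $y$, the delivered set $D$, and the new state $z'$, the following procedure returns the next extended state $s'$. It acts on a working vector $V$, and we write $\tilde V_i=V_i/\sqrt{\tau_i}$.

**Initialization.** With probability $\eta$, put $D^*=\{1,\dots,N\}$; we call this a *virtual delivery*. Otherwise put $D^*=D$. Set $V_i=(y_i+1)\mathbf 1\{i\notin D^*\}$. Round each $V_i$ at random to a neighbouring point of $\mathcal G$, preserving its mean. Draw $\zeta$ uniformly from $[1,2]$ and set $j=0$.

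**Loop.** Coordinates $1,\dots,j$ are *stored*. Put $\bar s=(z';V_1,\dots,V_j,0,\dots,0)$. The *window* of a coordinate $k>j$ is
$$\big[\,\beta h_k(\bar s)/\zeta,\ \ \zeta h_k(\bar s)/\beta\,\big].$$
Call $k>j$ *low* if $V_k$ is below its window. Call it an *anchor* if $V_k$ is in its window and
$$\tilde V_k\ge\beta2^{l-k}\tilde V_l\quad\text{for all }j<l<k.\tag{4}$$

- **Step A (an anchor exists).** Let $k$ be the smallest anchor. For $i=k-1,\dots,j+1$ in turn, do the following: while $0<\tilde V_i<\beta2^{i-l}\tilde V_l$ for some $i<l\le k$, replace $V_i$ by $0$ or $2V_i$ according to a fair coin. Then set $j=k$ and repeat the loop.
- **Step B (no anchor exists).** Toss one fair coin. On tails, double all low coordinates and repeat the loop. On heads, set all low coordinates to zero, then *discard* (set to zero) the other unstored coordinates, and return $s'=\bar s$.

**Remark 2.** We will arrange that $h_i$ is the expected time to the next delivery of source $i$. A counter far above this scale can be forgotten, because its interval is almost over. A counter far below it can be randomized at little cost. Step A lets one anchor supply the scale for a whole block of sources. This avoids storing an ordering of the sources, which would cost order $N\log N$ bits.

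Put $\Lambda=\log_2(1/\beta)$ and $\kappa=e(5+3\Lambda)(L(\Lambda+1)+2)$.

**Lemma 2.** *The procedure terminates almost surely, $V$ stays bounded, and $\bar s$ always lies in $\mathcal S$. The law of $s'$ is continuous in $h$. For fixed $h$ and $z'$, at most $(2\kappa)^N$ different counter vectors can be returned, over all inputs and random choices.*

*Proof.* See Appendix A. ∎

Rounding and coin tosses preserve conditional means. Hence $V$ is a bounded martingale from just before the rounding until just before the discards.

#### 2) Choice of the Scale Table

For each $h$, the procedure defines a finite MDP on $\mathcal S$. The time to the next delivery depends on the policy, and the policy depends on the table. The next lemma resolves this circularity.

**Lemma 3.** *There are a scale table $h$, an action kernel $\pi(a\mid s)$, and an invariant law $\mu$ of the resulting chain on $\mathcal S$ with the following properties.*

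1. *In the stationary regime, $(z,a)$ has law $\rho$, and $\mathbb E[y_i]\le\tau_i-1$ for all $i$.*
2. *For all $i$ and $s$,*
$$h_i(s)=1+\mathbb E\big[\mathbf 1\{i\notin D^*\}\,h_i(s')\mid s\big].\tag{5}$$

*Proof.* For a table $h$, let $\mathcal M(h)$ be the set of laws $\mu(s,a)$ that satisfy the balance equations of the extended MDP and Property 1. This set is convex, and its graph is closed by Lemma 2.

To see that it is nonempty, run $\mathsf P$ and update counters $Y(n)$ alongside it, starting from zero and using independent random choices. The policy ignores the counters. Since discards only lower them, induction conditional on the network trajectory gives $\mathbb E[Y_i(n)]\le\mathbb E[T_i(n)]-1$. Any limit of the time-averaged laws of $(Z(n),Y(n),a(n))$ along a subsequence of the chosen horizons therefore belongs to $\mathcal M(h)$.

Let $\Pi(\mu)$ be the set of kernels satisfying $\mu(s,a)=\pi(a\mid s)\sum_{a'}\mu(s,a')$. It is nonempty and convex, and its graph is closed. Let $\Psi(h,\pi)$ be the table defined by the right-hand side of (5). It is continuous in $(h,\pi)$. Because of virtual deliveries, its entries lie between $1$ and $1+(1-\eta)/\eta=1/\eta$.

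Kakutani's theorem [17] states that a correspondence from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex. Apply it to
$$(h,\mu,\pi)\mapsto\{\Psi(h,\pi)\}\times\mathcal M(h)\times\Pi(\mu).$$
A fixed point has all the required properties. ∎

By (5), $h_i(s)$ is the expected number of slots up to and including the next real or virtual delivery of source $i$.

### D. Performance Bound

Property 1 bounds the counters, but the new policy acts on them and could postpone sources whose ages they underestimate. The next lemma shows that this effect is small.

**Lemma 4.** *For the objects of Lemma 3, $\mathbb E_\mu[h_i]\le(1+\varepsilon)\tau_i$ for every $i$.*

*Proof.* See Appendix B. ∎

**Theorem 5.** *There is an absolute constant $C$ such that the following holds. Consider any finite, fully observed model of Section II, any policy $\mathsf P$ with finite average ages, and any $0<\varepsilon\le1$. There is an $M$-state SRP $\mathsf R$ with*
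$$M\le\big(C\varepsilon^{-2}\log_2^2(2/\varepsilon)\big)^N$$
*such that*
$$\bar g(\mathsf R)\le\bar g(\mathsf P)\ \text{ for every }g,\qquad\bar A_i(\mathsf R)\le(1+\varepsilon)\bar A_i(\mathsf P)\ \text{ for every }i.$$
*The value of $M$ depends only on $N$ and $\varepsilon$. In particular, $\mathrm{OPT}^\star_M\le(1+\varepsilon)\mathrm{OPT}^\star$.*

*Proof.* Let $M_0=\lfloor(2\kappa)^N\rfloor$ and $M=M_0+1$. Since $\kappa=O(\varepsilon^{-2}\log_2^2(2/\varepsilon))$, this $M$ has the stated size.

*Storing the counters.* Fix $\eta$ and apply Lemma 3. By invariance, every $(z,y)$ of positive mass is a possible output of the procedure. By Lemma 2, we can represent $y$ by its index among the at most $M_0$ outputs at $z$. This gives an $M_0$-state SRP $(\pi_\eta,\Gamma_\eta)$ with an invariant law $\mu_\eta$ and state–action law $\rho$. Virtual deliveries are simulated within $\Gamma_\eta$.

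*Removing virtual deliveries.* A virtual delivery occurs in the first $t$ slots with probability at most $t\eta$. Lemma 4 therefore gives, for each integer $t_0\ge1$,
$$\sum_{t=0}^{t_0}\mathbb P_{\mu_\eta}(F_i>t)\le(1+\varepsilon)\tau_i+\eta t_0^2,$$
where $F_i$ refers to real deliveries. The triples $(\pi_\eta,\Gamma_\eta,\mu_\eta)$ lie in a compact set that does not depend on $\eta$, and the left-hand side is a polynomial in their entries. Take a convergent sequence with $\eta\to0$, and then let $t_0\to\infty$. The limit is an $M_0$-state SRP with an invariant law $\mu$, state–action law $\rho$, and
$$\mathbb E_\mu[F_i]\le(1+\varepsilon)\tau_i.\tag{6}$$

*Reaching the invariant law.* We use one more register value for a start-up phase, following [13], [14]. For a nonnegative vector $\sigma(z,a)$, let $\sigma(z)$ be its state marginal, and put
$$(\sigma p)(z')=\sum_{z,a,D}\sigma(z,a)\,p(z',D\mid z,a).$$
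By telescoping, the law of each $Z(n)$ under $\mathsf P$ belongs to the polyhedron $\{p_1+\sigma p-\sigma:\sigma\ge0\}$. This set is closed and convex, so some $\sigma\ge0$ satisfies
$$\rho(z)+\sigma(z)=p_1(z)+(\sigma p)(z)\quad\text{for all }z.\tag{7}$$

On arriving at $z$ during start-up, end the phase with probability $\rho(z)/(\rho(z)+\sigma(z))$ and draw the register from $\mu(\cdot\mid z)$. Otherwise play $a$ with probability $\sigma(z,a)/\sigma(z)$. Iterating (7) shows that the expected number of arrivals at $z$ is at most $\rho(z)+\sigma(z)$. Hence the duration $S$ of the phase has finite mean, and the phase ends at $z$ with probability at most $\rho(z)$. These probabilities sum to one, so they equal $\rho(z)$. The chain thus leaves start-up with law $\mu$.

The phase changes a cumulative cost by $O(S)$. It adds at most $S^2+SF_i'$ to the cumulative sum of $T_i$, where $F_i'$ is the wait for the first subsequent delivery of $i$. Both $S$ and $F_i'$ are almost surely finite absorption times of finite chains, so they have geometric tails. The phase therefore does not affect long-term averages.

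We conclude that $\bar g(\mathsf R)=\rho(g)$ and $\bar A_i(\mathsf R)\le\mathbb E_\mu[F_i]+\rho(w_i-1)$. The theorem follows from (3), (6), and $w_i\ge1$. ∎

**Remark 3.** Taking $\varepsilon=1$ gives a factor of two with a constant number of bits per source. No strict feasibility is needed, so the guarantee also holds when the CAE bounds are as tight as the resources permit.

## IV. Lower Bounds on the Memory

Let $\gamma(N,M)$ be the supremum of $\mathrm{OPT}^\star_M/\mathrm{OPT}^\star$ over all instances of (2) with $N$ sources and $\mathrm{OPT}^\star<\infty$.

**Theorem 6.** *For all $N,M\ge1$, the following bounds hold.*

1. *$\gamma(N,M)\ge1+M^{-2/N}/70$, even over instances with a single constraint.*
2. *$\gamma(N,M)\ge\frac1{100}\sqrt{N/\ln M}$ for $M\ge2$, and $\gamma(N,1)=\infty$. These instances constrain the frequency of every state–action pair.*

*Proof.* See Appendix C. ∎

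Let $b^\star(N,\varepsilon)$ be the least value of $\log_2M$ for which $\gamma(N,M)\le1+\varepsilon$. Theorems 5 and 6 give, for $0<\varepsilon\le1$,
$$\frac12\log_2\frac1{70\varepsilon}\ \le\ \frac{b^\star(N,\varepsilon)}N\ \le\ 2\log_2\frac1\varepsilon+2\log_2\log_2\frac2\varepsilon+O(1).$$
Thus $b^\star(N,\varepsilon)=\Theta(N\log(1/\varepsilon))$ for small $\varepsilon$, uniformly in $N$. Theorem 5 and Part 2 also show that every fixed factor greater than one requires, and is achieved by, $\Theta(N)$ bits.

## V. Conclusions

In a finite, fully observed Markov network, a stationary randomized scheduler with $O(\log(1/\varepsilon))$ bits per source can satisfy all long-term CAE and cost constraints and come within a factor $1+\varepsilon$ of the optimal average AoI, whenever that optimum is finite. This order of memory is necessary in the worst case. Without memory, or without observation of the state, no such uniform guarantee exists.

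The leading constant in the number of bits lies between $1/2$ and $2$ and remains to be determined. Our look-up tables come from a fixed-point theorem and may be large, so their efficient computation in structured networks is also open.

## Appendix A: Proof of Lemma 2

Step A is executed at most $N$ times. Each of its tosses ends the current while-loop with probability at least $1/2$. Each execution of Step B ends the procedure with probability $1/2$. Hence the procedure terminates almost surely.

Consider one execution of Step A, which stores the block $j+1,\dots,k$ of length $r=k-j$. Put
$$u_i=2^{k-i}\tilde V_i,\qquad E_i=\max_{i\le l\le k}u_l.$$
Coordinate $i$ is tossed exactly when $0<u_i<\beta E_{i+1}$. Since $2\beta\le1$, these tosses do not change any $E_l$. After them,
$$u_i=0\quad\text{or}\quad\beta E_i\le u_i\le E_i.\tag{8}$$
By (4) and the window condition on $V_k$,
$$\frac{\beta h_k(\bar s)}{2\sqrt{\tau_k}}\le E_k\le\dots\le E_{j+1}\le\frac{4^{r-1}\tilde V_k}{\beta}\le\frac{2\cdot4^{r-1}h_k(\bar s)}{\beta^2\sqrt{\tau_k}},\tag{9}$$
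where $\bar s$ is taken before the block is stored. Every stored value is therefore at most $B$, so $\bar s$ stays in $\mathcal S$. Doubling a low coordinate gives at most $2\beta/\eta$, and the initial rounding gives at most $2(B+1)$. Thus $V$ is bounded.

We now count the outputs. Fix $h$, $z'$, the earlier blocks, and $r$. By (9), the $r$ integers $\lceil\log_2E_i\rceil$ form a monotone sequence in a fixed set of at most $2r+3\Lambda+2$ integers. The inequality $\binom nr\le(en/r)^r$ bounds the number of such sequences by $(e(5+3\Lambda))^r$.

Given this sequence, (8) confines each nonzero $V_i$ to an interval whose endpoints have ratio $2/\beta$. This leaves at most $L(\Lambda+1)+2$ values, including zero. So the block has at most $\kappa^r$ possible contents. A stored prefix of length $j\ge1$ can be divided into blocks in $2^{j-1}$ ways. The number of outputs is therefore at most
$$1+\sum_{j=1}^N2^{j-1}\kappa^j\le(2\kappa)^N.$$

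Finally, $h$ enters the procedure only through comparisons between grid points and window endpoints. Since $\zeta$ has a density, almost surely there are no ties, and only finitely many comparisons are made. For each $h$, the output is thus almost surely constant on a neighbourhood of $h$. Dominated convergence gives continuity. ∎

## Appendix B: Proof of Lemma 4

Consider one stationary slot, from $s=(z,y)$ to $s'=(z',y')$. Let $\xi_i$ be the total change in $V_i$ caused by rounding and coin tosses, including the zeroing of low coordinates on heads. Let $\ell_i$ be the amount discarded. Then
$$y_i'+\ell_i=(y_i+1)\mathbf 1\{i\notin D^*\}+\xi_i,\qquad y_i'\ell_i=0.\tag{10}$$
Define
$$G_i=\mathbf 1\{i\notin D^*\}h_i(s'),\qquad H_i=\mathbb E[h_i(s)],\qquad v_i=\mathbb E[\xi_i^2],$$
$$\theta=\max\Big\{1,\max_i\frac{H_i}{\tau_i}\Big\},\qquad\nu=\max_i\frac{v_i}{\tau_i}.$$
All these quantities are finite. We must show that $\theta\le1+\varepsilon$.

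**Step 1: Two balance relations.** The variable $\xi_i$ has mean zero given $s$ and $D^*$. Square (10) and use $\mathbb E[y_i'^2]=\mathbb E[y_i^2]$ to obtain
$$\mathbb E[\ell_i^2]+\mathbb E\big[(y_i+1)^2\mathbf 1\{i\in D^*\}\big]=\mathbb E[2y_i+1]+v_i\le(2+\nu)\tau_i.\tag{11}$$

Next, multiply (10) by $G_i$. We have $y_i'G_i=y_i'h_i(s')$, whose mean equals that of $y_ih_i(s)$. By (5), $\mathbb E[G_i\mid s]=h_i(s)-1$. Hence
$$H_i=1+\mathbb E[y_i]-\mathbb E[\xi_iG_i]+\mathbb E[\ell_iG_i].$$
Moreover,
$$\mathbb E\big[(G_i-h_i(s)+1)^2\big]\le\mathbb E[h_i(s')^2]-\mathbb E[(h_i(s)-1)^2]\le2H_i.$$
Since $\mathbb E[\xi_i\mid s]=0$, the Cauchy–Schwarz inequality gives
$$H_i\le\tau_i+\sqrt{2H_iv_i}+\mathbb E[\ell_iG_i].\tag{12}$$

**Step 2: Variance from rounding.** Martingale increments are orthogonal, so $v_i$ is the sum of the contributions from rounding, Step A, and Step B. A toss that doubles or zeroes $V_i$ has conditional variance $V_i^2$.

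Since $y_i\in\mathcal G$ and $1\in\mathcal G$, the lower grid neighbour of $y_i+1$ is at least $\max\{y_i,1\}$. The conditional rounding variance is the product of the distances to the two neighbours. It is therefore at most $(2^{1/L}-1)(y_i+1)\le\beta(y_i+1)$. Rounding thus contributes at most $\beta\tau_i$.

For the tosses, we follow a convex potential through the slot. Each martingale step raises its conditional mean by a nonnegative Jensen gap. By stationarity, the potential has the same mean at both ends of the slot. So the expected sum of the gaps is at most the expected decrease caused by the other steps. Boundedness justifies summing over the random number of steps.

**Step 3: Variance from Step A.** Fix $l>i$, put $c=\beta2^{i-l}\sqrt{\tau_i/\tau_l}$, and use the potential $(2cV_l-V_i)_+^2$. A Step A toss of coordinate $i$ with $V_i<cV_l$ leaves $V_l$ unchanged and stays in the quadratic region. Its gap is exactly $V_i^2$.

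The non-martingale steps are the increment of all counters by one, the resets of the coordinates in $D^*$, and the discards. The increment lowers the potential by at most $4cy_l$. Zeroing coordinate $l$ from a value $v$ lowers it by at most $4c^2v^2$. Zeroing coordinate $i$ cannot lower it. By (11) and $\tau_l\le\tau_i$, the tosses with $V_i<cV_l$ contribute at most
$$4c\tau_l+4c^2(2+\nu)\tau_l\le\big(4\beta\,2^{i-l}+4\beta^2\,4^{i-l}(2+\nu)\big)\tau_i.$$
Every Step A toss of coordinate $i$ is of this kind for some $l>i$. Summing over $l$, Step A contributes at most $\big(4\beta+\frac43\beta^2(2+\nu)\big)\tau_i$.

**Step 4: Variance from Step B.** Let $U$ be the conditional expectation of $\beta G_i$ given $s$ and the random choices made so far in the slot. Use the potential
$$\Phi(U,V_i)=(U-V_i)_+^2+U^2.$$
On the nonnegative quadrant, $\Phi$ is convex, nondecreasing in its first argument, and nonincreasing in its second.

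Start from $\Phi(\beta h_i(s),y_i)$ and move to $\Phi(\beta(h_i(s)-1),y_i+1)$. This lowers the potential by at most $2\beta h_i(s)(1+2\beta)\le4\beta h_i(s)$. By (5), the first argument is now the initial value of $U$. Every later step is a martingale step, a decrease of $V_i$, or the final replacement of $\beta G_i$ by $\beta h_i(s')\ge\beta G_i$. The expected sum of the gaps is therefore at most $4\beta H_i$.

Consider a Step B toss at which $i$ is low and $V_i=v>0$. Then $i\notin D^*$. On heads, the procedure returns $\bar s$, so the pair $(U,V_i)$ becomes $(u_0,0)$ with $u_0=\beta h_i(\bar s)>v$. On tails, it becomes $(u_1,2v)$ for some $u_1$. The gap is at least $v^2/4$ in both of the following cases.

- If $|u_1-u_0|\ge v$, the term $U^2$ has gap $(u_1-u_0)^2/4\ge v^2/4$.
- Otherwise $u_1-2v<u_0-v$. The midpoint gap of a convex function does not decrease when its interval is enlarged. So the gap of the first term is at least that of $x\mapsto x_+^2$ on $[u_0-v,u_0]$, which is $v^2/4$.

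Thus Step B contributes at most $16\beta H_i$. Combining Steps 2–4 gives
$$\nu\le5\beta+16\beta\theta+\tfrac43\beta^2(2+\nu).$$
Since $\beta\le1/256$ and $\theta\ge1$, it follows that
$$\nu\le22\beta\theta.\tag{13}$$

**Step 5: Discards.** Let $W_l$ be the value of $V_l$ just before the last toss if $l$ is then unstored, and zero otherwise. If $l$ is not low, then $W_l=\ell_l$. The contribution to $\mathbb E[W_l^2]$ from the case in which $l$ is low is half of the Step B variance of coordinate $l$. By (11),
$$\mathbb E[W_l^2]\le2(1+\nu)\tau_l.\tag{14}$$

Suppose that $\ell_i>0$. At the last toss, $i$ is neither low nor an anchor, and $G_i=h_i(\bar s)$. If $\ell_i$ is above its window, then $\ell_iG_i\le\beta\ell_i^2$. Otherwise it is in its window, so $G_i\le2\ell_i/\beta$. In that case the anchor condition (4) fails for some unstored $l<i$, which gives
$$\ell_i^2\le\beta^2\,4^{l-i}\,\tau_iW_l^2/\tau_l.$$
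In either case,
$$\ell_iG_i\le\beta\ell_i^2+2\beta\tau_i\sum_{l<i}4^{l-i}\frac{W_l^2}{\tau_l}.$$
By (11) and (14), $\mathbb E[\ell_iG_i]\le4\beta(1+\nu)\tau_i$.

**Step 6: Conclusion.** Substitute this bound and (13) into (12), divide by $\tau_i$, and maximize over $i$. This gives
$$\theta\le1+\sqrt{44\beta}\,\theta+4\beta(1+22\beta\theta)\le1+8\sqrt\beta\,\theta=1+\frac{\varepsilon\theta}2.$$
Hence $\theta\le(1-\varepsilon/2)^{-1}\le1+\varepsilon$. ∎

## Appendix C: Proof of Theorem 6

Both constructions use $\lambda_i=1$ and $w_i\equiv1$.

### A. Proof of Part 1

Time is divided into frames of $2K+2$ slots, and the state includes the position in the frame.

- Each source is delivered automatically in one of slots $1,\dots,K$, chosen uniformly and independently. In these slots, the state also records which sources have already been delivered.
- In slot $K+1$, the state is the position alone.
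- In slot $K+2$, the state reveals an independent price $q$, uniform on $\{2,\dots,K+1\}$. The scheduler may deliver any set of sources, at cost $q$ each.
- In slot $2K+2$, all sources are delivered automatically.

There are no other deliveries or decisions. The ages $Q_1,\dots,Q_N$ in slot $K+2$ are independent and uniform on $\{2,\dots,K+1\}$. Serving source $i$ in that slot lowers its total age over the frame by $KQ_i$. Let $\mathsf P$ serve exactly the sources with $Q_i\ge q$, and take its average cost as the budget.

If $I_i$ indicates that source $i$ is served, then the expected total age plus $K$ times the expected cost in a frame equals
$$\text{constant}-K\sum_i\mathbb E[(Q_i-q)I_i].\tag{15}$$
Under $\mathsf P$, the $i$th expectation is $\mathbb E[(Q_i-q)_+]$. For an $M$-state SRP, let $m$ be the register in slot $K+1$. The price is independent of $(Q,m)$, and the decision is independent of $Q$ given $(m,q)$. So the $i$th expectation is at most $\mathbb E[(\mathbb E[Q_i\mid m]-q)_+]$.

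On $[2,K+1]$, the function $\sum_{q=2}^{K+1}(x-q)_+$ equals $(x-1)(x-2)/2$ at integers and exceeds it by at most $1/8$ elsewhere. Put $\bar v=\frac1N\sum_i\mathbb E[\operatorname{Var}(Q_i\mid m)]$. It follows that (15) exceeds its value under $\mathsf P$ by at least $N(\bar v/2-1/8)$.

An integer-valued variable with variance $v$ has entropy at most $\frac12\ln(2\pi e(v+1/12))$ nats [18]. By subadditivity of entropy and concavity of the logarithm,
$$N\ln K-\ln M\le\mathsf H(Q\mid m)\le\frac N2\ln\big(2\pi e(\bar v+1/12)\big).$$
The excess in every frame is thus at least $N\big(K^2M^{-2/N}/(4\pi e)-1/6\big)$. A feasible SRP spends no more than $\mathsf P$ on average, so this also bounds its average excess age per frame from below.

The total age per frame under $\mathsf P$ is at most $N(K+1)(2K+3)$. Letting $K\to\infty$ gives $\gamma(N,M)\ge1+M^{-2/N}/(8\pi e)$, and $8\pi e<70$. ∎

### B. Proof of Part 2

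Let $K$ be a multiple of four. The state is $z\in(\mathbb Z/K\mathbb Z)^N$, initially uniform. An action $a\in\{-1,1\}^N$ moves it to $z'=z+a$, and source $i$ is delivered when $z_i'=0$. We bound the frequency of each pair $(z,a)$ by $(2K)^{-N}$, which forces the frequencies to be uniform. The policy that draws one action uniformly and repeats it forever is feasible. It gives every source average age $(K+1)/2$.

Consider a feasible $M$-state SRP under its limiting invariant law $\mu$. Then $a$ is uniform and independent of $z$. Put $d_i=\mathbb E[a_i\mid z,m]$. Pinsker's inequality [18] and the independence of the $a_i$ given $z$ yield
$$\frac12\sum_i\mathbb E[d_i^2]\le\sum_i\mathsf I(a_i;m\mid z)\le\mathsf I(a;m\mid z)\le\ln M.$$
Hence $\frac1N\sum_i\mathbb E|d_i|\le\chi$, where $\chi=\sqrt{2\ln M/N}$.

With probability at least $1/2$, coordinate $i$ starts at distance at least $K/4$ from zero. Its displacement is the sum of the drifts $d_i$ and a martingale whose increments have variance at most one. For it to reach zero within $t$ slots, either the sum of the absolute drifts or the absolute value of the martingale must reach $K/8$. Markov's inequality and Kolmogorov's maximal inequality give
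$$\frac1N\sum_i\mathbb P_\mu(F_i>t)\ge\frac12-\frac{8t\chi}K-\frac{64t}{K^2}.$$

Choose $c>0$ with $c\chi\le1/32$, and put $t=\lfloor cK\rfloor$. By (1) and $\mathbb E_\mu[F_i]\ge(t+1)\mathbb P_\mu(F_i>t)$, the age averaged over the sources is at least $cK(1/4-64c/K)$. Letting $K\to\infty$ gives $\gamma(N,M)\ge c/2$.

If $M=1$, then $\chi=0$ and $c$ is arbitrary. Otherwise take $c=1/(32\chi)$ and use $64\sqrt2<100$. ∎
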